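# Wirtinger Flow Can Succeed Where Sum-of-Squares Fails: A Real–Complex Dichotomy in Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether non-convex phase retrieval can recover every signal from sampling vectors for which convex lifting cannot. Call a frame *benign* if, for every signal, each second-order critical point of the intensity least-squares loss equals that signal up to a global phase. Over the real numbers, we prove that PhaseLift recovers every signal from every benign frame. Over the complex numbers, the implication fails even for sum-of-squares relaxations of polynomial degree. For every large $N$ we give a random frame of $O(N^3)$ vectors in $\mathbb C^N$ that has two properties with high probability. It is benign, with a strict saddle constant independent of $N$. Yet the data of one signal admit a pseudo-solution of degree $N^{\Omega(1)}$ that is orthogonal to the signal and has the same norm. For these frames, Wirtinger Flow with a small fixed step recovers each signal from almost every starting point in a given ball. A variant with negative curvature steps reaches a given accuracy in polynomially many iterations.

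## I. Introduction

### A. Phase Retrieval

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $a_1,\dots,a_M$ be a frame, that is, a spanning family, in $\mathbb F^N$. Phase retrieval asks for a signal $x\in\mathbb F^N$ given the intensities $y_m=|a_m^Hx|^2$. The data can determine at most the set $P=\{\alpha x:\alpha\in\mathbb F,\ |\alpha|=1\}$. We write $\operatorname{dist}(z,x)$ for the distance from $z$ to $P$.

Lifting methods, starting with PhaseLift [3], solve a convex program for $xx^H$. Non-convex methods work directly on the loss
$$
f(z)=\frac1{2M}\sum_{m=1}^M\big(|a_m^Hz|^2-y_m\big)^2 .
$$

### B. Wirtinger Flow

Wirtinger Flow (WF) [2] is the iteration $z\leftarrow z-\mu\nabla f(z)$, where
$$
\nabla f(z)=\frac1M\sum_m(|a_m^Hz|^2-y_m)\,a_ma_m^Hz .
$$
Let $\mathcal H(h)$ be the coefficient of $t^2$ in $f(z+th)$, for real $t$. The point $z$ is *second-order critical* if $\nabla f(z)=0$ and $\mathcal H\ge0$.

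**Definition I.1 (Benign frames).** A frame is *benign* if, for every $x\in\mathbb F^N$, all second-order critical points of $f$ lie in $P$. It is *$\kappa$-benign* if, for every $x$ and every $z\notin P$,
$$
\|\nabla f(z)\|>\kappa\|x\|^2\operatorname{dist}(z,x)\quad\text{or}\quad\min_{\|h\|=1}\mathcal H(h)<-\kappa\|x\|^2 .\tag{1}
$$

Both properties are deterministic and concern all signals at once.

### C. Related Work and Our Contributions

Yonel and Yazici [1] study universal recovery by WF under the single condition
$$
\Big\|\frac1M\sum_m|a_m^Hx|^2a_ma_m^H-xx^H-\|x\|^2I\Big\|\le\delta\|x\|^2\quad\text{for all }x,\tag{2}
$$
with $\delta\le0.184$. They argue that WF asks less of the measurements than lifting does. Their comparison is between sufficient conditions, and it raises a question about the methods themselves. Is there a frame on which the non-convex formulation recovers every signal while the convex one does not?

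Existing guarantees suggest that there is none. Condition (2) itself makes PhaseLift exact, as Corollary II.1 shows. For Gaussian frames, PhaseLift succeeds with $O(N)$ samples [5], fewer than the landscape results [6], [7] require. For rank-one matrix sensing, the sharp restricted isometry threshold is $1/2$ for the landscape [10] and $1/\sqrt2$ for nuclear norm minimization [11]. Recent landscape results for overparametrized losses are derived from convex certificates and stability bounds [8], [9].

The closest comparison is by Yalcin, Ma, Lavaei and Sojoudi [12]. They give structured matrix completion instances on which factorization succeeds and the basic semidefinite relaxation fails, and others on which the reverse happens. In our question the measurements are rank-one intensities, and the landscape must be benign for every signal.

We show that the answer depends on the field.

- Over $\mathbb R$, PhaseLift is exact at every signal for every benign frame (Theorem III.1).
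- Over $\mathbb C$, there are $\kappa$-benign frames, with $\kappa$ an absolute constant, for which sum-of-squares of degree $N^{\Omega(1)}$ is not exact at one signal (Theorem III.2).

To our knowledge, the second result is the first separation of a benign phase retrieval landscape from the sum-of-squares hierarchy.

The pseudo-solution comes from the lower bound of Ghosh, Jeronimo, Jones, Potechin and Rajendran [13]. Our task is to embed their instance in a frame that is benign for all signals. We use phase-rotation test directions, an idea from phase synchronization [14]. That unimodular entries can obstruct PhaseLift is familiar from [15].

### D. Notation and Organization of the Paper

Inner products are conjugate-linear in the first argument. We put $\operatorname{sgn}t=t/|t|$ and $\operatorname{sgn}0=1$, and abbreviate a form $\mathcal L(h,h)$ to $\mathcal L(h)$. The letter $C$ denotes constants that do not depend on the dimensions or on the small parameter $\varepsilon$.

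Section II describes both methods in the lifted domain. Section III states the main results, and Section IV treats noise. Section V contains the proofs, and Section VI concludes.

## II. Exact Recovery in the Lifted Domain

Let $\mathcal A(X)=(a_m^HXa_m)_{m\le M}$ be the lifted forward model. PhaseLift, in its feasibility form [4], is *exact at $x$* if $xx^H$ is the only $X\succeq0$ with $\mathcal A(X)=y$. It is the lowest level of the sum-of-squares hierarchy [16].

**Definition II.1 (Pseudo-solutions).** A *pseudo-solution of degree $d$* is a linear functional $\tilde{\mathbb E}$ on real polynomials of degree at most $d$ in $(\operatorname{Re}z,\operatorname{Im}z)$ such that
$$
\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}p^2\ge0,\qquad\tilde{\mathbb E}\big[p\cdot(|a_m^Hz|^2-y_m)\big]=0
$$
whenever these expressions are defined. The degree-$d$ relaxation is *exact at $x$* if $\tilde{\mathbb E}zz^H=xx^H$ for every such functional.

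The following criterion is known; see [17].

**Lemma II.1.** If PhaseLift is not exact at some signal, there are nonzero orthogonal vectors $w_0,\dots,w_k$, with $k\ge1$, such that
$$
|a_m^Hw_0|^2=\sum_{i=1}^k|a_m^Hw_i|^2\quad\text{for all }m.\tag{3}
$$

*Proof.* If $X\ne xx^H$ is feasible, then $X-xx^H$ lies in $\ker\mathcal A$ and has at most one negative eigenvalue. It is not semidefinite, because the frame spans. Its spectral decomposition gives (3). ∎

**Corollary II.1.** If (2) holds with $\delta<1/5$, then PhaseLift is exact at every signal.

*Proof.* Suppose (3) holds. Let $\|w_0\|=1$ and $\tau=\sum_{i\ge1}\|w_i\|^2$. Multiplying (3) by $|a_m^Hw_0|^2$ and averaging gives $2-\delta\le(1+\delta)\tau$. Multiplying by $|a_m^Hw_1|^2$ instead gives $(1-\delta)\tau\le1+\delta$. Together these force $\delta\ge1/5$. ∎

The landscape depends on the frame only through the form
$$
\mathcal M(h_1,h_2;h_3,h_4)=\frac1M\sum_m\overline{(a_m^Hh_1)(a_m^Hh_2)}\,(a_m^Hh_3)(a_m^Hh_4).
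$$
Define
$$
\begin{aligned}
\mathcal G(h)&=\mathcal M(z,z;z,h)-\mathcal M(x,z;x,h),\\
\mathcal L(h,k)&=2\mathcal M(z,h;z,k)-\mathcal M(x,h;x,k),\\
\mathcal B(h,k)&=\mathcal M(z,z;h,k).
\end{aligned}\tag{4}
$$
Then $\mathcal G(h)=\langle\nabla f(z),h\rangle$, and the Hessian is the real bilinear form $\mathcal H=\operatorname{Re}(\mathcal L+\mathcal B)$.

Over $\mathbb C$, the condition $\mathcal H\ge0$ gives $|\mathcal B(h)|\le\mathcal L(h)$ for all $h$. Applying this to $th\pm k/t$ and optimizing over $t>0$ gives
$$
|\mathcal B(h,k)|^2\le\mathcal L(h)\,\mathcal L(k).\tag{5}
$$

## III. Main Results

We begin with real frames and real signals.

**Theorem III.1.** If a frame in $\mathbb R^N$ is benign, then PhaseLift is exact at every $x\in\mathbb R^N$.

*Proof.* See Section V-A.

We now construct the complex frame. Fix a small $\varepsilon>0$ and put
$$
\lambda=e^{-1/\varepsilon},\qquad\gamma_-=\varepsilon,\qquad\gamma_+=\varepsilon^2 .
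$$
Draw independent standard Gaussian vectors $g_j,g_j'\in\mathbb R^n$, $1\le j\le L$, and set
$$
s_j=\sqrt{\tfrac{1+\varepsilon}2}\,g_j+\mathrm i\sqrt{\tfrac{1-\varepsilon}2}\,g_j' .
$$
Thus $\mathbb Es_js_j^H=I$ and $\mathbb Es_js_j^T=\varepsilon I$. The sample is now fixed.

Give $\Omega=\{1,\dots,L\}\times\{\pm\}$ the uniform probability, and define $s(j,\pm)=\pm s_j$. Let $P_+$ and $P_-$ project $L^2(\Omega)$ onto the functions that are even and odd in the sign. The signal space is
$$
\mathbb C\oplus\mathbb C^n\oplus L^2(\Omega)\cong\mathbb C^N,\qquad N=1+n+2L .
$$
For a vector $h=(h_0,v_h,\zeta_h)$, write $h'=(0,v_h,\zeta_h)$, and let $e=(1,0,0)$. Define two functions on $\Omega$:
$$
\xi_h=h_0+s^Tv_h,\qquad\varphi_h=\xi_h+\lambda\zeta_h .
$$

Embed $L^2(\Omega)$ isometrically in $\mathbb C^\ell$, for a prime $\ell\in[2L,4L]$, and define the random functional $\Gamma(\zeta)=R\chi\langle b,\zeta\rangle$. Its three factors are independent:

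- $b$ is uniform on a complete set of mutually unbiased bases of $\mathbb C^\ell$;
- $\chi$ is a uniform cube root of unity;
- $R=\sqrt{\ell+1}$ with probability $\ell/(\ell+1)$, and $R=0$ otherwise.

These bases form a projective 2-design [18]. Hence the moments of $\Gamma$ of bidegree at most $(2,2)$ equal those of a standard circular Gaussian functional.

The frame consists of all realizations of the three random linear functionals
$$
h\mapsto\varphi_h+\Gamma(\zeta_h),\qquad h\mapsto\gamma_\pm^{1/4}\,\Gamma(P_\pm\zeta_h),\tag{6}
$$
where the point of $\Omega$ is independent of $\Gamma$. A realization of probability $\pi$ is scaled by $(M\pi)^{1/4}$. There are $M=O(N^3)$ vectors.

The landscape analysis uses only one property of the sample.

**Condition III.1.** For any four vectors in $\mathbb C^n$, the space $\Omega$ and its measure-preserving sign flip have an extension that carries an odd random vector $\mathsf s$ with the Gaussian law of $s_1$, such that $\|(s-\mathsf s)^Tv\|_{L^2}\le\lambda^3\|v\|$ for every $v$ in their span.

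**Lemma III.1.** There is $K(\varepsilon)$ such that, if $L\ge K(\varepsilon)n$, Condition III.1 holds with probability tending to one as $n\to\infty$.

*Proof.* See the Appendix.

**Lemma III.2.** There is an absolute $c_1>0$ with the following property. If $L=O(n)$, then with probability tending to one the data of the signal $e$ have a pseudo-solution of degree at least $n^{c_1}$ with $\tilde{\mathbb E}|z_0|^2=0$ and $\tilde{\mathbb E}\|z\|^2=1$.

*Proof.* See Section V-B.

We compare $\mathcal M$ with $\mathcal M_1=\mathcal M_0+\Delta$. Writing $h_j=(h_{j0},v_j,\zeta_j)$, these forms are
$$
\begin{aligned}
\mathcal M_0={}&\langle h_1,h_3\rangle\langle h_2,h_4\rangle+\langle h_1,h_4\rangle\langle h_2,h_3\rangle-\overline{h_{10}h_{20}}\,h_{30}h_{40},\\
\Delta={}&\varepsilon\big(\overline{h_{10}h_{20}}\;v_3^Tv_4+\overline{v_1^Tv_2}\;h_{30}h_{40}\big)+\varepsilon^2\,\overline{v_1^Tv_2}\;v_3^Tv_4\\
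&+\sum_\pm\gamma_\pm\big(\langle\zeta_1,P_\pm\zeta_3\rangle\langle\zeta_2,P_\pm\zeta_4\rangle+(3\leftrightarrow4)\big).
\end{aligned}\tag{7}
$$
The form $\mathcal M$ is not uniformly close to $\mathcal M_1$, because some signals produce a few very large intensities. After a small change of variables, however, these intensities contribute only a diagonal term. Below, $i$ indexes the standard orthonormal coordinates of the signal space, with $i=0$ corresponding to $e$.

**Lemma III.3.** Assume Condition III.1, let $\|z\|,\|x\|\le C$, and let $\varepsilon$ be small. There is a linear map $h\mapsto\hat h$ that changes only $\zeta_h$ and satisfies $\|\hat h-h\|\le\lambda^{1/3}\|h\|$. There are also weights $w_i\ge0$, supported on the $\zeta$ coordinates, such that
$$
\mathcal M(h_1,h_2;h_3,h_4)=\mathcal M_1(\hat h_1,\hat h_2;\hat h_3,\hat h_4)+\sum_iw_i\overline{\hat h_{1i}\hat h_{2i}}\,\hat h_{3i}\hat h_{4i}+O(\lambda^{1/3}\|h\|\|k\|)\tag{8}
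$$
whenever two of the arguments belong to $\{z,x\}$ and the other two are $h$ and $k$.

*Proof.* See Section V-C.

A *critical sequence* is a sequence of frames (6) satisfying Condition III.1, with $\varepsilon\to0$ and arbitrary dimensions, each with a signal $x$ and a point $z\notin P$ that violate (1) for $\kappa=\lambda^2$. The next three lemmas show that no such sequence exists.

**Lemma III.4.** After scaling and passing to a subsequence, every critical sequence has $\|x\|=1$ and is of one of two types:

- *Type I:* $\|x'\|\to0$, $z_0\to0$ and $\|z\|^2\to1/2$.
- *Type II:* $x_0\to0$, $\|z'\|\to0$ and $|z_0|\to1$.

*Proof.* See Section V-D.

In both limits the Hessian of $\mathcal M_0$ is positive semidefinite but degenerate, so a small perturbation can create a descent direction. For Type II this perturbation is the non-circularity $\mathbb E\mathsf s\mathsf s^T=\varepsilon I$. For Type I it is the coupling $\lambda\zeta$, acting through the even function $(s^Tv_z)^2$.

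**Lemma III.5.** There is no critical sequence of Type II.

*Proof.* See Section V-E.

**Lemma III.6.** There is no critical sequence of Type I.

*Proof.* See Section V-F.

These lemmas give the separation.

**Theorem III.2.** There are absolute constants $\kappa,c_2>0$ such that, for every large $N$, there is a frame of $O(N^3)$ vectors in $\mathbb C^N$ with the following properties.

1. The frame is $\kappa$-benign.
2. For some unit signal $x$, the data have a pseudo-solution of degree at least $N^{c_2}$ with $\tilde{\mathbb E}|x^Hz|^2=0$ and $\tilde{\mathbb E}\|z\|^2=1$.

For suitable fixed $\varepsilon$ and $L\asymp n$, the random frame (6) has both properties with probability tending to one.

*Proof.* By Lemmas III.4–III.6, there is $\varepsilon>0$ for which Condition III.1 makes the frame $\lambda^2$-benign in every dimension. Fix it. Choose $n$ and $L$ with $N=1+n+2L$ and $K(\varepsilon)n\le L\le2K(\varepsilon)n$, and apply Lemmas III.1 and III.2. ∎

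**Corollary III.1.** For these frames and every $x\ne0$, the following hold.

1. Given a ball, WF with any sufficiently small fixed step converges to a point of $P$ from almost every starting point in that ball.
2. Start at $0$. At each step, perform exact line searches along the gradient and along a least eigenvector of the Hessian, and keep the better point. For $0<\tau<1$, this reaches $\operatorname{dist}(z,x)\le\tau\|x\|$ in $N^{O(1)}\log(2/\tau)$ steps.

*Proof.* See Section V-G.

*Remark.* The matrix $W=\tilde{\mathbb E}zz^H$ in Theorem III.2 is positive semidefinite with trace one, so it is an average of unitary conjugates of $xx^H$. Hence no convex, unitarily invariant objective makes $xx^H$ the unique minimizer, even when $\|x\|$ is known. We make no claim about objectives tailored to the frame, or about failure at typical signals.

## IV. Robustness

Suppose the data are $y_m+\eta_m$, and let $B=\frac1M\sum_m\eta_ma_ma_m^H$.

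**Theorem IV.1.** Let the frame be $\kappa$-benign, let $x\ne0$, and assume $\|B\|\le\kappa\|x\|^2/2$. Then every second-order critical point $z$ of the noisy loss satisfies
$$
\operatorname{dist}(z,x)\le\frac{2\|B\|}{\kappa\|x\|}.
$$

*Proof.* Up to a constant, the noisy loss is $f(z)-z^HBz$. So $\nabla f(z)=Bz$ and $\mathcal H(h)\ge-\|B\|\|h\|^2$. By (1),
$$
\kappa\|x\|^2\operatorname{dist}(z,x)\le\|B\|\big(\|x\|+\operatorname{dist}(z,x)\big),
$$
and the claim follows. ∎

In contrast, the matrix $W$ above fits any noisy data exactly as well as $xx^H$ does.

## V. Proofs

### A. Proof of Theorem III.1

Identify $u\in\mathbb R^N$ with the function $m\mapsto a_m^Tu$, and let $\mathb{E}$ denote the average over $m$. For nonzero $u,v$, put
$$
\rho(u,v)=\frac{\mathbb Eu^2v^2}{\sqrt{\mathbb Eu^4\,\mathbb Ev^4}},\qquad\rho_*=\frac2{\sqrt3}-1 .
$$
Suppose that PhaseLift is not exact. By Lemma II.1, $w_0^2=\sum_{i\ge1}w_i^2$.

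*1) We have $\min\rho\le\rho_*$.* A Lorentz transformation of $(w_0,\dots,w_k)$ preserves this relation and linear independence. The possible images of $w_0$ form a closed hyperboloid, so we may choose one minimizing $\mathbb Ew_0^4$. Then $\mathbb Ew_0^3w_i=0$ for $i\ge1$. Normalize so that $\mathbb Ew_0^4=1$.

Let $w=\sum_{i\ge1}t_iw_i$, with independent standard Gaussian $t_i$. The mean of $\mathbb Ew_0^2w^2$ is $1$, and the mean of $\mathbb Ew^4$ is $3$. So some $w\ne0$ satisfies $(\mathbb Ew_0^2w^2)^2\ge\frac13\mathbb Ew^4$, that is, $\rho(w_0,w)\ge1/\sqrt3$.

For a basis $u,v$ of $\operatorname{span}(w_0,w)$, let $\mu_j=\mathbb Eu^{4-j}v^j$. The classical invariant of binary quartics
$$
\mathcal J=\frac{\det(\mu_{i+j})_{0\le i,j\le2}}{(\mu_0\mu_4-4\mu_1\mu_3+3\mu_2^2)^{3/2}}
$$
does not depend on the basis. Let $\phi(t)=(t-t^3)/(1+3t^2)^{3/2}$. This function increases on $[0,1/3]$, decreases on $[1/3,1]$, and satisfies $\phi(1/\sqrt3)=\phi(\rho_*)$. In the basis $(w_0,w)$ we have $\mu_1=0$, so
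$$
\mathcal J\le\phi(\rho(w_0,w))\le\phi(\rho_*).
$$

Now let $(u,v)$ minimize $\rho$ in this plane, with $\mu_0=\mu_4=1$ and minimum value $t$. We have $t<1$, since some nonzero element of the plane vanishes at an index where another does not. Stationarity gives $\mu_3=t\mu_1$ and $\mu_1=t\mu_3$. So both vanish, and $\mathcal J=\phi(t)$. Also
$$
t\le\rho(u+v,u-v)=\frac{1-t}{1+3t},
$$
which gives $t\le1/3$. Hence $t\le\rho_*$.

*2) A spurious second-order critical point.* Let $(u,v)$ now minimize $\rho$ on all of $\mathbb R^N$, with $\mathbb Eu^4=\mathbb Ev^4=1$ and value $t\le\rho_*$. Stationarity gives, for all $h$,
$$
\mathbb Euv^2h=t\,\mathbb Eu^3h,\qquad\mathbb Eu^2vh=t\,\mathbb Ev^3h.\tag{9}
$$
In particular $\mathbb Eu^3v=\mathbb Euv^3=0$. Take
$$
x=u-v,\qquad z=\sqrt{\tfrac{1-t}{1+3t}}\,(u+v).
$$
By (9), $\mathbb E(z^2-x^2)zh=0$ for all $h$. The Hessian $\mathbb E(3z^2-x^2)h^2$ is a positive multiple of
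$$
\mathcal Q(h)=\mathbb E\big[\big((1-3t)(u^2+v^2)+4uv\big)h^2\big].
$$

Put $l(h)=\mathbb E(u^3-v^3)h$. If $l(h)=0$, expanding $\rho(u+\tau h,v+\tau h)\ge t$ to second order in $\tau$ gives $\mathcal Q(h)\ge0$. By (9),
$$
\mathcal Q(x,h)=(1-6t-3t^2)\,l(h),\qquad l(x)=2 .
$$
The coefficient is nonnegative because $t\le\rho_*$. Thus $x$ is $\mathcal Q$-orthogonal to $\ker l$ and $\mathcal Q(x)\ge0$, so $\mathcal Q\ge0$ everywhere. Since $z\ne\pm x$, the frame is not benign. ∎

### B. Proof of Lemma III.2

We use the Planted Affine Planes theorem of [13], specialized to $n^{5/4}$ constraints.

> There is $c_1>0$ such that, for at most $n^{5/4}$ independent standard Gaussian vectors $g\in\mathbb R^n$, with probability tending to one, the system $v_i^2=1/n$ for all $i$ and $(g^Tv)^2=1$ for all $g$, in real variables $v$, has a sum-of-squares pseudo-solution of degree $n^{c_1}$.

Apply it to all the $g_j$ and $g_j'$, and substitute $z=(0,v,0)$. The first family in (6) then measures
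$$
|s_j^Tv|^2=\tfrac{1+\varepsilon}2(g_j^Tv)^2+\tfrac{1-\varepsilon}2(g_j'^Tv)^2 .
$$
Modulo the constraints this equals $1$, its value at $e$. The other two families vanish at both $z$ and $e$. Finally, $z_0=0$ and $\tilde{\mathbb E}\|v\|^2=1$. ∎

### C. Proof of Lemma III.3

Let $S\subset\Omega$ be the smallest sign-symmetric set outside which $|\varphi_z|,|\varphi_x|\le\lambda^{-1/2}$. Put
$$
\omega=\|\zeta_z\|+\|\zeta_x\|+\lambda^{1/3}.
$$
Apply Condition III.1 to $v_z,v_x,v_h,v_k$, and write $G_h=h_0+\mathsf s^Tv_h$. Chebyshev's inequality and Gaussian tails give
$$
\mathbb P(S)\le C\lambda^3\omega^2.\tag{10}
$$
By Hölder's inequality, $G_h1_S$ and $\xi_h1_S$ have $L^2$ norm at most $C\lambda^{1.35}\|h\|$.

Define $\hat h$ by adding $\lambda^{-1}\xi_h1_S$ to $\zeta_h$. Then $\|\hat h-h\|\le\lambda^{1/3}\|h\|$, and $\varphi_h=\lambda\zeta_{\hat h}$ on $S$.

By the moments of $\Gamma$, the first family in (6) contributes
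$$
\begin{aligned}
\mathbb E\,\overline{\varphi_1\varphi_2}\,\varphi_3\varphi_4+\Big[&\langle\varphi_1,\varphi_3\rangle\langle\zeta_2,\zeta_4\rangle+\langle\zeta_1,\zeta_3\rangle\langle\varphi_2,\varphi_4\rangle\\
&+\langle\zeta_1,\zeta_3\rangle\langle\zeta_2,\zeta_4\rangle+(3\leftrightarrow4)\Big]
\end{aligned}\tag{11}
$$
to $\mathcal M$. The other two families contribute the $\gamma_\pm$ terms of (7).

The part of the first term of (11) that comes from $S$ is exactly the diagonal term in (8), with $w_i=\lambda^4|\Omega|$ on $S$ and $w_i=0$ elsewhere. Let $\mathcal M^\flat$ be $\mathcal M$ with this part removed.

Write $u_h=\varphi_h1_{S^c}=G_h+\rho_h$. Then
$$
\|\rho_h-\lambda\zeta_h1_{S^c}\|_2\le C\lambda^{1.35}\|h\|.\tag{12}
$$
For $h\in\{z,x,e\}$ we also have $|\rho_h|\le\lambda^{-1/2}+|G_h|$. Hence, for these vectors,
$$
\|\rho_h\|_2\le C\lambda\omega,\qquad\|\rho_h\|_6\le C\omega^{1/3},\qquad\|u_h\|_6\le C.\tag{13}
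$$

Consider the expectation of a product of four functions $u$, two of them from $\{u_z,u_x\}$. Expand the other two as $G_h+\rho_h$ and $G_k+\rho_k$.

- The term containing $\rho_h\rho_k$ is at most $\lambda^{-1}\|\rho_h\|_2\|\rho_k\|_2$.
- A term containing exactly one of them is bounded by Hölder's inequality with exponents $(2,6,6,6)$.
- In the remaining term, the same inequality replaces $u_z,u_x$ by $G_z,G_x$.

Each error is $O(\lambda\|h\|\|k\|)$. The inner products in (11) likewise agree with their Gaussian values up to $O(\lambda)$ times the norms of their arguments. Wick's formula now gives
$$
\mathcal M^\flat=\mathcal M_1+O(\lambda\|h\|\|k\|),\tag{14}
$$
with no hats on the arguments. Inserting the hats gives (8). ∎

### D. Proof of Lemma III.4

In this subsection and the next, we work in the hatted variables and drop the hats. Subscripts $0$ and $1$ on $\mathcal G,\mathcal L,\mathcal B$ refer to (4) computed from $\mathcal M_0$ and $\mathcal M_1$. We pass to subsequences freely.

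*1) Criticality conditions.* First scale so that $\max(\|z\|,\|x\|)=1$. Choose the phase of $x$ so that $c=\langle x,z\rangle\ge0$. Put $w_0=-1$, which accounts for the last term of $\mathcal M_0$, and set
$$
T=\|z\|^2,\qquad D=2T-\|x\|^2,\qquad\Lambda_i=w_i(|z_i|^2-|x_i|^2),\qquad d_i=D+\Lambda_i .
$$

Apply (8) to $\mathcal G(h)=\mathcal M(z-x,z;z,h)+\mathcal M(x,z;z-x,h)$, and use $\Delta=O(\varepsilon)$. The gradient bound becomes
$$
d_iz_i=cx_i+r_i,\qquad\|r\|=o(1)\|z-x\|.\tag{15}
$$
Similarly,
$$
\mathcal H(k)=\sum_id_i|k_i|^2+4(\operatorname{Re}\langle z,k\rangle)^2-|\langle x,k\rangle|^2+2\sum_iw_i(\operatorname{Re}\bar z_ik_i)^2+o(1)\|k\|^2.\tag{16}
$$
Call $k$ *tangential* if $\operatorname{Re}\bar z_ik_i=0$ for every $i$. For such $k$,
$$
\sum_id_i|k_i|^2\ge|\langle x,k\rangle|^2-o(1)\|k\|^2.\tag{17}
$$
In particular, $d_i\ge|x_i|^2-o(1)$ uniformly in $i$, so $\Lambda_i\ge-C$.

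By (15), $\sum_id_i|z_i|^2=c^2+o(1)$. For $i\ne0$, we have $\Lambda_i<0$ only when $|z_i|<|x_i|$. If $\|x\|\to0$, the left side would therefore be at least $2-1-o(1)$, while $c\to0$. So $\|x\|$ stays away from zero.

Rescale the original signal to norm one, and apply Lemma III.3 again. Assume that $T$, $D$, $c$ and the quantities
$$
p=|z_0|,\quad a=|x_0|,\quad m_0=\|x'\|^2,\quad m_1=\sum_{i\ne0}|x_i||z_i|,\quad m_2=\|z'\|^2
$$
converge. In the rest of this subsection, relations among these scalars refer to their limits.

We will use the fact that any complex numbers $t_i$ admit signs with $|\sum\pm t_i|\ge\frac12\sum|t_i|$.

*2) The case $c\to0$.* Apply (17) to $k_i=\pm\mathrm iz_i$ with suitable signs. This gives $\sum_i|x_i||z_i|\to0$, so $pa=m_1=0$.

Let $h$ be the restriction of $x'$ to the coordinates with $2|z_i|^2\le|x_i|^2$. Then $\|h-x'\|\to0$, and the diagonal contribution to $\mathcal L(h)$ is nonpositive. Hence $m_0(D-m_0)\ge0$.

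Next, test (15) against the restriction of $z'$ to the coordinates with $|z_i|\ge|x_i|$, where $d_i\ge D$. This gives $Dm_2\le0$. Coordinate $0$ gives $(D-p^2+a^2)p=0$ and $D\ge p^2$.

If $m_0>0$, then $D>0$ and $m_2=0$. It follows that $p>0$, $a=0$ and $2p^2-1=p^2$. This is Type II.

If $m_0=0$, then $p=0$ and $m_2=T\ge1/2$, so $D=0$. This is Type I.

*3) Phase alignment when $c$ has a positive limit.* If $d_i<0$, then $(d_i-c)z_i=c(x_i-z_i)+r_i$ gives $|z_i|\le|x_i-z_i|+|r_i|/c$. Since $d_i\ge-o(1)$, equation (15) remains valid with $\max(d_i,0)$ in place of $d_i$. Consequently, the vector $\tilde x_i=|x_i|\operatorname{sgn}z_i$ satisfies
$$
\|\tilde x-x\|=o(1)\|z-x\|.\tag{18}
$$
Thus $d_i|z_i|=c|x_i|$, up to an error tending to zero in $\ell^2$.

For $i\ne0$, we have $(d_i-D)(|z_i|-|x_i|)\ge0$. Up to the same kind of error, it follows that
$$
\min(c,D)|z_i|\le c|x_i|\le\max(c,D)|z_i| .
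$$
Multiplying by $|x_i|$ or $|z_i|$ and summing, we obtain
$$
\min(c,D)\,m_{j+1}\le cm_j\le\max(c,D)\,m_{j+1},\qquad j=0,1.\tag{19}
$$

We also have $c=pa+m_1$, $a^2+m_0=1$, and $(D-p^2+a^2)p=ca$. The last equation implies the three identities
$$
\begin{aligned}
(p-a)(p^2+c)&=p(m_0+m_1-2m_2),\\
p(aD-pc)&=(a^2-p^2)m_1,\\
p(T-1)&=am_1-pm_2 .
\end{aligned}\tag{20}
$$
Note that $p=0$ forces $a=0$.

*4) The limit of $c$ is one.* Suppose $D\ge c$. By (19), $m_2\le m_1\le m_0$, so (20) gives $p\ge a$. Then
$$
Dc=Dpa+Dm_1\ge ca^2+cm_0=c,\tag{21}
$$
so $D\ge1$.

If $p>0$, then (19) and (20) give $aDm_1\le pcm_1\le pDm_2$, and hence $T\le1$. If $p=0$, then $T=m_2\le1$ directly. So $D=T=1$, and (21) is an equality term by term.

If $c<1$, the equality $pa=ca^2$ forces $a=0$, and then $m_1=c$. The last identity in (20) gives $pm_2=0$. Since $m_2>0$, we get $p=0$ and $m_2=1>m_1$, a contradiction. Thus $c=1$.

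If $D<c$, the inequalities reverse. We get $m_2\ge m_1\ge m_0$, $p\le a$ and $D\le1$. For $p>0$, we have $aD\ge pc>0$ and $aDm_1\ge pDm_2$, so $T\ge1$. For $p=0$, we have $T=m_2\ge1$. Hence $D=T=1<c$, contradicting Cauchy–Schwarz.

Therefore $u=z-x\to0$.

*5) Near the solution.* By (18), $z-\tilde x=u+o(\|u\|)$. The diagonal term of (8) contributes
$$
\sum_{i\ne0}\Lambda_i|z_i|(|z_i|-|x_i|)\ge0
$$
to $\mathcal G(z-\tilde x)$. With $U=xu^H+ux^H$, we therefore have
$$
\operatorname{Re}\mathcal G(z-\tilde x)\ge\tfrac12\big(\|U\|_F^2+(\operatorname{tr}U)^2-U_{00}^2\big)-o(\|u\|^2).
$$
Let $\alpha\ge0\ge-\beta$ be the extreme eigenvalues of $U$. Since $\langle x,u\rangle$ is real, $\alpha+\beta=2\|x\|\|u\|$. The expression in parentheses is at least
$$
\min(\alpha,\beta)^2+(\alpha-\beta)^2\ge(\alpha+\beta)^2/5 .
$$
As $u\ne0$, this contradicts the gradient bound. So $c\to0$, and Step 2 applies. ∎

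### E. Proof of Lemma III.5

Take $z_0=p>0$, and put
$$
a=|x_0|,\qquad q=\|z'\|,\qquad\Xi=a^2+q^2+\lambda^{1/6}.
$$
Then $p,D\to1$ and $\Xi\to0$, and the error in (8) is $o(\Xi)$. Write $m=\langle z',x'\rangle$ and $t=\operatorname{Re}(m\bar x_0)$, so that $c=p\bar x_0+\bar m$.

*1) First-order information.* From (7), the residual in (15) satisfies $\|r\|=o(\sqrt\Xi)$ and $r_0=o(\Xi)$. Coordinate $0$ gives $D-p^2=t+o(\Xi)$, and hence
$$
D=1-2q^2+2t+o(\Xi).\tag{22}
$$

The coordinates $i\ne0$ with $|z_i|\le|x_i|$ carry all but $o(1)$ of $\|x\|^2$. On them $-o(1)\le d_i\le D$, so $d_i^2\le d_i+o(1)$. Using (15) twice,
$$
c^2\le\sum_{i\ne0}d_i|z_i|^2+o(\Xi)=c\operatorname{Re}m+o(\Xi).
$$
This says that $\operatorname{Re}(c\,px_0)\le o(\Xi)$, that is,
$$
t\le-a^2+o(\Xi).\tag{23}
$$

*2) An almost flat direction.* Let $J=\{i\ne0:|z_i|^2<\frac23|x_i|^2\}$. Let $\varrho$ be the squared norm of $x'$ outside $J$, and put
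$$
h=x1_J+(x_0-2m)e .
$$
On $J$ we have $w_i(|x_i|^2-|z_i|^2)=D-d_i\le1+o(1)$. Also, $(2\tau-1)/(1-\tau)\le3\tau/2$ for $0\le\tau\le2/3$. Taking $\tau=|z_i|^2/|x_i|^2$ gives
$$
\varrho+\sum_{i\in J}w_i(2|z_i|^2-|x_i|^2)|x_i|^2\le\big(\tfrac32+o(1)\big)q^2.\tag{24}
$$

Next, using (22) in the last line,
$$
\begin{aligned}
\mathcal L_0(h)&=D\|h\|^2+2|\langle z,h\rangle|^2-|\langle x,h\rangle|^2-(2p^2-a^2)|h_0|^2\\
&=D-1+a^2+\varrho-|h_0|^2+2|m+h_0|^2-2\operatorname{Re}(\bar x_0h_0)+o(\Xi)\\
&=-2q^2+6t-2|m|^2+\varrho+o(\Xi).
\end{aligned}
$$
From (7), $\Delta(z,h;z,h)=o(\Xi)$ and $\Delta(x,h;x,h)\ge\varepsilon^2Z-o(\Xi)$, where
$$
Z=\sum_\pm\|P_\pm\zeta_x\|^2\|P_\pm\zeta_h\|^2 .
$$
Combining these estimates with (23) and (24), we obtain
$$
-C\lambda^2\le\mathcal L(h)\le-\tfrac12q^2-6a^2-\varepsilon^2Z+o(\Xi).
$$
Thus $\Xi=O(\lambda^{1/6})$, $|\mathcal L(h)|=O(\lambda^{1/6})$ and $Z\to0$. Since $\|h-x\|\to0$, it follows that $\zeta_x\to0$ and $\|v_x\|\to1$.

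*3) Instability.* Let $k=(0,\bar v_x,0)$. The weights vanish on its support, so $\mathcal L(k)\le C$. By (7),
$$
\mathcal B(h,k)=\varepsilon p^2v_h^T\bar v_x+O(\lambda^{1/6})=(1+o(1))\,\varepsilon .
$$
Apply (5) with $\mathcal L$ increased by $C\lambda^2\|\cdot\|^2$. This gives $\varepsilon^2\le C\lambda^{1/6}$, which is false for small $\varepsilon$. ∎

### F. Proof of Lemma III.6

This case needs more precision than (8) provides. We return to the original variables, write hats explicitly, and use (14).

Take $x_0>0$. Write $v=v_z$, $\zeta=\zeta_z$, $\zeta_\pm=P_\pm\zeta$, $b=\|x'\|$, $T=\|z\|^2$ and $D=2T-1\to0$. Define
$$
E=\varepsilon^2|v^Tv|^2+2\sum_\pm\gamma_\pm\|\zeta_\pm\|^4,\qquad\theta=\lambda^{4/3}\varepsilon^{-1/3},\qquad\Xi=|z_0|^2+b^2+E+\theta .
$$
Then $\Xi\to0$, $\lambda\le\Xi^{3/4}$ and $\omega\le C\varepsilon^{-1/2}\Xi^{1/4}$. Since $\lambda$ is smaller than every power of $\varepsilon$,
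$$
\lambda\omega^{4/3}=o(\Xi),\qquad\lambda\|\zeta_-\|\le\theta^{3/4}\Xi^{1/4}.\tag{25}
$$

Let $\tilde e=(1,0,-\lambda^{-1}1_S)$. Its function $\varphi_{\tilde e}$ vanishes on $S$, so $\mathcal M=\mathcal M^\flat$ whenever one argument is $\tilde e$. By (10) and (25),
$$
\|\tilde e-e\|\le C\lambda^{1/2}\omega=o(\sqrt\Xi),\qquad\|\hat x-x\|=o(\sqrt\Xi).\tag{26}
$$
For $i\ne0$, put $\Lambda_i=w_i(|\hat z_i|^2-|\hat x_i|^2)$. By (17), $\Lambda_i\ge-o(1)$. Let
$$
\Sigma=\sum_{i\ne0}\max(\Lambda_i,0)\,|\hat z_i|^2 .
$$
We add $\lambda^2\|\cdot\|^2$ to $\mathcal L$, so that $\mathcal H\ge0$. This affects none of the estimates below.

*1) A parity estimate.* Suppose all four arguments lie in $\{z,x,e\}$, and an even number of them equal $z$. We claim that
$$
|\mathcal M^\flat-\mathcal M_1|\le C\lambda\|\zeta_-\|+o(\Xi).\tag{27}
$$
The bracket in (11) contributes an error $O(\lambda\omega^2)$. In the first term, substitute $u=G+\rho$. By (13), products with at least two factors $\rho$ contribute $O(\lambda\omega^{4/3})$. A single factor $\rho_x$ or $\rho_e$ contributes $O(\lambda b+\lambda^{1.35})$.

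A single factor $\rho_z$ multiplies three factors $G$, an odd number of which are $G_z$. Their product is within $O(|z_0|+b)$ in $L^2$ of an odd function. Since $\zeta_+1_{S^c}$ is even, (12) bounds this contribution by
$$
C\lambda(\|\zeta_-\|+|z_0|+b)+C\lambda^{1.35}.
$$
With (25), this proves (27).

*2) An energy inequality.* By (14) and (26),
$$
\mathcal G(\tilde e)=\mathcal G_1(e)+o(\sqrt\Xi)=-x_0\langle z',x'\rangle+o(\sqrt\Xi).
$$
Hence $\langle z',x'\rangle=o(\sqrt\Xi)$. Substituting this in (7) gives $\mathcal G_1(z)=DT+E+o(\Xi)$.

The set $S$ contributes $\sum_{i\ne0}\Lambda_i|\hat z_i|^2$ to $\mathcal G(z)$. This is at least $\Sigma-o(\Xi)$, because $\Lambda_i<0$ implies $|\hat z_i|<|\hat x_i|$. Thus (27) and the gradient bound give
$$
DT+E+\Sigma\le C\lambda\|\zeta_-\|+o(\Xi).\tag{28}
$$

Direct evaluation gives $\mathcal L_1(e)=D$. For $k_0=0$, it also gives
$$
\begin{aligned}
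\mathcal L_1(e,k)&=2z_0\langle z,k\rangle-x_0\langle x,k\rangle+o(\sqrt\Xi)\|k\|,\\
\mathcal B_1(e,k)&=2\bar z_0\langle z,k\rangle .
\end{aligned}\tag{29}
$$
By (26), (27) and (29), $\mathcal L(\tilde e)\le D+C\lambda\|\zeta_-\|+o(\Xi)$. Combining this with (28) and (25), we obtain
$$
\mathcal L(\tilde e)+E+\Sigma\le C\theta^{3/4}\Xi^{1/4}+o(\Xi).\tag{30}
$$
All three terms on the left are nonnegative.

*3) We have $\Xi=O(\theta)$.* Otherwise, along a subsequence, $\theta$ and the left side of (30) are $o(\Xi)$. For $|\alpha|=1$, we then have $\mathcal H(\alpha\tilde e)\le2\mathcal L(\tilde e)=o(\Xi)$. Cauchy–Schwarz for $\mathcal H$, with (26) and (29), gives for every $k$ with $k_0=0$
$$
\Big|4\operatorname{Re}(\bar\alpha z_0)\operatorname{Re}\langle\hat z,\hat k\rangle-\operatorname{Re}\big(\bar\alpha\langle\hat x,\hat k\rangle\big)\Big|\le o(\sqrt\Xi)\Big(\|k\|+\sqrt{\mathcal H(k)}\Big).\tag{31}
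$$

First take $\hat k_i=\pm\mathrm i|\hat x_i|\operatorname{sgn}\hat z_i$ for $i\ne0$, with signs such that $|\langle\hat x,\hat k\rangle|\ge\frac12\|\hat x'\|^2$. This direction is tangential, so (16) gives $\mathcal H(k)\le C\|\hat x'\|^2+\Sigma\le C\Xi$. By (31), $\|\hat x'\|^2=o(\Xi)$, and hence $b^2=o(\Xi)$.

Next let $\hat k$ be the restriction of $\hat z'$ to the coordinates with $|\hat z_i|^2\ge2|\hat x_i|^2$. On these coordinates $w_i|\hat z_i|^2\le2\Lambda_i$, so $\mathcal H(k)\le C+6\Sigma$. Moreover, $\langle\hat z,\hat k\rangle\to1/2$ and $\langle\hat x,\hat k\rangle=o(\sqrt\Xi)$. By (31), $|z_0|^2=o(\Xi)$.

Every term of $\Xi$ is now $o(\Xi)$, a contradiction. So $\Xi=O(\theta)$. With (28) and (30), this yields
$$
\max\{\mathcal L(\tilde e),D,E,|z_0|^2\}\le C\theta,\qquad\omega\le\lambda^{0.33},\qquad\|v\|^2\to\tfrac12.\tag{32}
$$

*4) Instability.* Let $\psi=P_+(u_z^2)$, which vanishes on $S$. By (13) and (32), $\|u_z-\mathsf s^Tv\|_4\to0$. Since $(\mathsf s^Tv)^2$ is even,
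$$
\tfrac14-o(1)\le\|\psi\|^2\le C.
$$
Set
$$
\beta=\frac{\langle\zeta,\psi\rangle}{\|v\|^2},\qquad k=\big(0,\ -\beta v,\ \psi+\beta\lambda^{-1}(s^Tv)1_S\big).
$$
Then $|\beta|\le C\omega$ and $\|\zeta_k-\psi\|\le C\lambda^{1/3}\omega$. Also, $\varphi_k$ vanishes on $S$, and $|\langle z,k\rangle|\le C\lambda^{1/3}\omega^2$.

We bound $\mathcal L(k)$ by (14), discarding the nonpositive terms that involve $x$. Because $\psi$ is even, the $\gamma_-$ term sees only $\zeta_k-\psi$. Hence
$$
\mathcal L(k)\le D\|k\|^2+C|\beta|^2E+C\gamma_+\|\zeta_+\|^2+C\lambda\le C\varepsilon\sqrt\theta,\tag{33}
$$
where we used $\gamma_+\|\zeta_+\|^2\le\varepsilon\sqrt E$.

We compute $\mathcal B(\tilde e,k)$ from the exact formula (11). The terms involving $\zeta_{\tilde e}$, including the $\gamma_\pm$ terms, are $O(\lambda^{1/2}\omega^2)=o(\lambda)$. What remains is
$$
\lambda\,\mathbb E\,\bar u_z^2\psi-\beta\,\mathbb E\,\bar u_z^2\,s^Tv+2(\mathbb E\bar u_z)\langle\zeta,\zeta_k\rangle .
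$$
The first term equals $\lambda\|\psi\|^2$. The estimates of Section V-C give
$$
\mathbb E\,\bar u_z^2\,s^Tv=2\bar z_0\|v\|^2+O(\lambda),\qquad\mathbb E\bar u_z=\bar z_0+O(\lambda).
$$
By the choice of $\beta$, the last two terms cancel up to $O(\lambda\omega+|z_0|\lambda^{1/3}\omega^2)=o(\lambda)$. Thus $|\mathcal B(\tilde e,k)|\ge\lambda/5$.

Finally, (5), (32) and (33) give
$$
\frac{\lambda^2}{25}\le\mathcal L(\tilde e)\,\mathcal L(k)\le C\varepsilon\theta^{3/2}=C\sqrt\varepsilon\,\lambda^2 .
$$
This is false for small $\varepsilon$. ∎

### G. Proof of Corollary III.1

The loss is a coercive polynomial. For a sufficiently small fixed step, iterates started in a given ball stay in a compact sublevel set, and they converge to a critical point by [19]. By [20], the starting points whose iterates converge to a critical point with a negative Hessian eigenvalue form a null set. All other critical points lie in $P$. This proves the first claim.

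For the second, scale so that $\|x\|=1$. By (6) and Condition III.1,
$$
C^{-1}\|h\|^4\le\mathcal M(h,h;h,h)\le CN\|h\|^4 .
$$
So the set $\{f\le f(0)\}$ has radius $N^{O(1)}$. On the ball of radius one larger, the derivatives of $f$ up to order three are bounded by $N^{O(1)}$. In particular, on the sublevel set,
$$
f(z)\le N^{O(1)}\min\{\operatorname{dist}^2(z,x),1\}.
$$

By (1) and Taylor's theorem, one of the two line searches lowers $f$ by at least $N^{-O(1)}\min\{\operatorname{dist}^2(z,x),1\}$. Hence $f$ contracts by a factor $1-N^{-O(1)}$ at each step. Since the decrease cannot exceed $f(z)$, we also have $\min\{\operatorname{dist}^2(z,x),1\}\le N^{O(1)}f(z)$. The iteration bound follows. ∎

## VI. Conclusion

For real frames, a landscape that is benign for every signal forces PhaseLift to be exact. For complex frames, it does not force exactness even of sum-of-squares relaxations of polynomial degree. The advantage of the non-convex formulation suggested in [1] therefore exists over $\mathbb C$, although condition (2) with $\delta\le0.184$ cannot detect it.

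The two methods treat additional coordinates differently. A pseudo-solution on a subspace remains one in the whole space, whereas a trap in that subspace can acquire a descent direction outside it.

Our frames are built for this purpose, and we have not made their constants explicit. We do not know whether the separation can be achieved with $O(N)$ sampling vectors, or for a physically motivated model.

## Appendix

### A. Uniformity for the Gaussian Sample

We prove Lemma III.1 by a standard concentration and covering argument. Put $X_j=(g_j,g_j')\in\mathbb R^{2n}$. For a $2n\times8$ matrix $U$ with orthonormal columns, let $F(U)$ be the quadratic Wasserstein distance between the empirical law of the $U^TX_j$ and the standard Gaussian law on $\mathbb R^8$.

The mean of $F(U)$ depends only on $L$ and tends to zero. As a function of the sample, $F(U)$ is $L^{-1/2}$-Lipschitz. For large $L$, Gaussian concentration therefore gives
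$$
\mathbb P\{F(U)>\lambda^3/2\}\le e^{-L\lambda^6/32}.
$$

If $L\ge8n$, the matrix with rows $X_j^T$ has norm at most $2\sqrt L$ with probability tending to one. On that event,
$$
|F(U)-F(U')|\le2\|U-U'\|_F .
$$
The matrices $U$ have a $\lambda^3/4$-net of size $(C/\lambda^3)^{16n}$. A union bound shows that, for $L\ge K(\varepsilon)n$, we have $\sup_UF(U)\le\lambda^3$ with probability tending to one.

Now fix four vectors in $\mathbb C^n$. For $v$ in their span, $s_j^Tv$ is a linear function of $U^TX_j$ of norm at most $\|v\|$, for one common $U$. Couple the empirical law optimally with a Gaussian vector on the range of $U$, and add an independent Gaussian vector on the orthogonal complement. Form the corresponding complex vector and multiply it by the sign coordinate of $\Omega$. The result is the vector $\mathsf s$ required by Condition III.1. ∎
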